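\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pm}{\mathscr{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nn}{\mathcal{N}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ricc}{Ricc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Contraction and accuracy of the MFEnKF]{Short proofs of contraction and accuracy for the Mean-Field Ensemble Kalman Filter in the Linear Detectable Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For detectable linear models with nondegenerate Gaussian noise, Hoffmann, Park and Stuart proved that the mean-field ensemble Kalman filter (MFEnKF) contracts towards the Gaussian measures in a covariance-weighted Wasserstein distance. In continuous time they also proved that it approaches the optimal filter almost surely at an exponential rate, using a stability theorem that Nguyen and Park derived from the Zakai equation.

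We give short proofs of these results, with the same rates, from textbook facts about the Kalman filter. Each of the two filters is a linear image of a probability measure, convolved with a Gaussian. For the MFEnKF that measure is the initial law. For the optimal filter it is the posterior law of the initial state, whose second moment stays bounded in large time. One coupling then gives both contraction and accuracy. For accuracy, the initial law of the MFEnKF needs a finite second moment. That of the optimal filter needs a weighted moment condition, which follows either from a finite second moment or from the tail condition used before. The same argument proves accuracy in discrete time.
\end{abstract}

\maketitle

\section{Introduction}

A filter estimates the current state of a hidden Markov process from noisy observations. The Bayesian estimate is the conditional law of the state, called the optimal filter, and it is rarely computable. The ensemble Kalman filter \cite{Eve} replaces Bayes' rule by an affine map of particles, built from their covariance. Its limit for infinitely many particles is the mean-field ensemble Kalman filter (MFEnKF). For a linear model with Gaussian noise and a Gaussian initial law, the two filters agree. For other initial laws they generally differ, and one asks whether the difference fades with time.

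In discrete time, the signal in $\R^d$ and the observation in $\R^k$ satisfy
\begin{equation}\label{eq:model-d}
X^\dag_{n+1}=AX^\dag_n+\xi^\dag_{n+1},\qquad Y^\dag_{n+1}=HX^\dag_{n+1}+\eta^\dag_{n+1}.
\end{equation}
The noises $\xi_n^\dag\sim N(0,\Sigma)$ and $\eta_n^\dag\sim N(0,\Gamma)$ and the initial state are mutually independent. The MFEnKF started from $X_0\sim\mu$ uses independent copies $\xi_n,\eta_n$ of the noises:
\begin{equation}\label{eq:enkf-d}
\hat X_n=AX_{n-1}+\xi_n,\qquad
X_n=\hat X_n-\hat C_nH^\top(H\hat C_nH^\top+\Gamma)^{-1}(H\hat X_n+\eta_n-Y_n^\dag).
\end{equation}
Here $\hat C_n$ is the covariance of $\hat X_n$ given the observations.

Hoffmann, Park and Stuart \cite{HPS} studied this filter and its continuous-time version when $\Sigma,\Gamma\succ0$ and the model is detectable. Their main results are a nonasymptotic contraction estimate and, in continuous time, almost sure accuracy with respect to the optimal filter. The accuracy proof depends on a companion paper \cite{NP}. Working in the same setting, we reprove these results without using any statement from either paper.
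\begin{itemize}
\item[\bf (C1)] The variational description of the analysis step, for a prior with finite nondegenerate covariance \cite[Theorem 2.5]{HPS}, follows from minimizing a quadratic function pointwise (Theorem~\ref{thm:var}).
\item[\bf (C2)] The contraction estimates for initial laws with a common covariance, nondegenerate in continuous time \cite[Theorems 3.14 and 3.16]{HPS}, follow directly from the Riccati equation (Theorems~\ref{thm:con-d} and~\ref{thm:con-c}).
\item[\bf (C3)] Stability and accuracy \cite[Theorem 3.20 and Corollary 3.21]{HPS} follow from conditioning on the initial state (Theorem~\ref{thm:acc-c}). The MFEnKF may start from any law with finite second moment, and the optimal filter from any law satisfying condition \eqref{eq:M} below. The proof also works in discrete time (Theorem~\ref{thm:acc-d}), a case not obtained in \cite{HPS}.
\end{itemize}
The principal simplification is (C3), where Lemma~\ref{lem:tilt} and Proposition~\ref{prop:opt} take the place of the PDE analysis of \cite{NP}.

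The rest of this section fixes notation, summarizes the argument and reviews earlier work. Section~\ref{sec:var} contains (C1), and Section~\ref{sec:large} contains (C2) and (C3). Appendix~\ref{app} shows that the tail condition of \cite{HPS} implies \eqref{eq:M}.

\subsection{Notation}
We write $\Pm$ for the probability measures on $\R^d$ and $\Pm_2$ for those with finite second moment. For $\mu\in\Pm_2$, the Gaussian with the same mean and covariance is $\G\mu$. The operator norm, spectral radius and spectral abscissa of a matrix are $\|\cdot\|$, $\rho(\cdot)$ and $\alpha(\cdot)$. For $M\succ0$ let $|v|_M^2=v^\top M^{-1}v$ and
\[
W_2^2(\mu,\nu;M)=\min\{\mathbb E|X-X'|_M^2:\ X\sim\mu,\ X'\sim\nu\}.
\]
We omit $M$ when $M=I$. The measure $\Psi_\#\sigma*\gamma$ is the law of $\Psi X+\zeta$ for independent $X\sim\sigma$ and $\zeta\sim\gamma$. We set $\log0=-\infty$.

\subsection{Setting}

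\subsubsection{Filtering Distributions}
The laws of $\hat X_n$ and $X_n$ given the observations are $\hat\pi_n^\mu$ and $\pi_n^\mu$. Let $\PP^\nu$ be the law of the model when $X_0^\dag\sim\nu$, and put $\PP^x=\PP^{\delta_x}$. The optimal filter $\bar\pi_n^\nu$ is the $\PP^\nu$-conditional law of $X_n^\dag$ given $Y_1^\dag,\dots,Y_n^\dag$, regarded as a function of the observations.

On a finite horizon, the laws of the observations for different $\nu$ are equivalent; see \eqref{eq:L}. Thus $\bar\pi_n^\nu$ is defined whichever initial law produced the data. Filters that we compare always receive the same data. \emph{Almost surely} means with $\PP^{\mu^\dag}$-probability one for every $\mu^\dag\in\Pm$.

\subsubsection{Riccati Equation}
For $C\succeq0$, put $V(C)=HCH^\top+\Gamma$ and
\[
K_d(C)=ACH^\top V(C)^{-1},\qquad \Phi_d(C)=A-K_d(C)H,\qquad R_d(C)=\Sigma+K_d(C)\Gamma K_d(C)^\top .
\]
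The discrete Riccati operator is
\begin{equation}\label{eq:ric-d}
\Ricc_d(C)=\Phi_d(C)\,C\,\Phi_d(C)^\top+R_d(C)=A\bigl(C-CH^\top V(C)^{-1}HC\bigr)A^\top+\Sigma .
\end{equation}

\subsubsection{Continuous-time Model}
We keep the letters $H,\Sigma,\Gamma$. The model and the MFEnKF are
\begin{gather}
dX_t^\dag=FX_t^\dag\,dt+\Sigma^{1/2}dB_t^\dag,\qquad dZ_t^\dag=HX_t^\dag\,dt+\Gamma^{1/2}dW_t^\dag,\qquad Z^\dag_0=0,\label{eq:model-c}\\
dX_t=FX_t\,dt+\Sigma^{1/2}dB_t-C_tH^\top\Gamma^{-1}\bigl(HX_t\,dt+\Gamma^{1/2}dW_t-dZ_t^\dag\bigr),\qquad X_0\sim\mu.\label{eq:enkf-c}
\end{gather}
The four standard Brownian motions and the two initial states are independent. The law of $X_t$ given the observations is $\pi_t^\mu$, and $C_t=\Cov(\pi_t^\mu)$ is understood to be locally bounded. The optimal filter $\bar\pi_t^\nu$ is defined as before, in its version that is weakly continuous in $t>0$. Put
\[
K_c(C)=CH^\top\Gamma^{-1},\qquad \Phi_c(C)=F-K_c(C)H,\qquad R_c(C)=\Sigma+K_c(C)\Gamma K_c(C)^\top,
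\]
\begin{equation}\label{eq:ric-c}
\Ricc_c(C)=\Phi_c(C)\,C+C\,\Phi_c(C)^\top+R_c(C)=FC+CF^\top+\Sigma-CH^\top\Gamma^{-1}HC .
\end{equation}

\subsection{Summary of Main Results}
Let $\Psi_t$ be the transition matrix of $\Phi_c(C_t)$ along a solution of the Riccati equation. Under detectability it decays exponentially. The two filters have the same form,
\[
\pi_t^\mu=(\Psi_t)_\#\mu*\text{Gaussian},\qquad \bar\pi_t^\nu=(\Psi_t)_\#\nu_t*\text{Gaussian}.
\]
In the first formula the Riccati equation starts at $\Cov(\mu)$. In the second it starts at $0$, and $\nu_t$ is the posterior law of $X_0^\dag$.

Contraction amounts to computing the norm of $\Psi_t$ between covariance-weighted spaces. Accuracy amounts to bounding the second moment of $\nu_t$. That bound holds because the decay of $\Psi_t$ also limits how much the observations ever reveal about $X_0^\dag$.

To state the condition on $\nu$, let $\Nn$ be the unobservable subspace. It is $\{v: He^{sF}v=0\text{ for all }s\ge0\}$ in continuous time and $\{v:HA^jv=0\text{ for all }j\ge1\}$ in discrete time. Let $P$ be the orthogonal projection onto $\Nn^\perp$. We require
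\begin{equation}\label{eq:M}\tag{M}
\int|x|^2e^{-\delta|Px|^2}\,\nu(dx)<\infty\quad\text{for every }\delta>0 .
\end{equation}
This holds for all $\nu\in\Pm_2$, and for all $\nu\in\Pm$ if $\Nn=\{0\}$. With $C_\infty$ the limiting covariance, the hypothesis of \cite[Corollary 3.21]{HPS} is
\begin{equation}\label{eq:T}\tag{T}
\int e^{-\frac12x^\top((\theta Q_\infty)^{-1}-C_\infty^{-1})x}\,\nu(dx)<\infty\quad\text{for some }\theta>1,
\end{equation}
where $Q_\infty=\int_0^\infty e^{-sD}\Sigma e^{-sD^\top}ds$ and $D=F+\Sigma C_\infty^{-1}$. Lemma~\ref{lem:tail} shows that \eqref{eq:T} implies \eqref{eq:M}.

\subsection{Literature}
The contraction statements, their proof by synchronous coupling, and the comparison of $\mu$ with $\G\mu$ come from \cite{HPS}. That paper credits the weighted distance to Reich and Cotter \cite{RC} and the underlying Lyapunov function to Anderson \cite{And}. Del Moral and Tugaut \cite{DT} noted that the MFEnKF covariance solves the Riccati equation for non-Gaussian data.

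Our continuous-time contraction proof is the Lyapunov computation of \cite{HPS} in shortened form. In discrete time, \cite{HPS} passes from a matrix to its transpose in order to evaluate the rate at the limiting covariance. We do this at every step, so that their matrix lemma is not needed for the contraction and $A$ need not be invertible.

The Gaussian mixture formula for the optimal filter is classical; see Bene\v{s} and Karatzas \cite{BK}, Makowski \cite{Mak} and, in discrete time, Makowski and Sowers \cite{MS}. The closest precedent for our use of it is the work of Ocone and Pardoux \cite{OP}. They combined it with the decay of $\Psi_t$ to prove that conditional means, and integrals of bounded uniformly continuous functions, merge with those of a Kalman filter; see also \cite{RAV}. Whiteley \cite[Section 3]{Whi} bounds the Wasserstein distance between two filters by a decaying factor times the distance between the posterior laws of the initial state. He points out that the time dependence of those laws obstructs a direct conclusion. Lemma~\ref{lem:tilt} controls that term in the present setting.

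Nguyen and Park \cite{NP} proved exponential $W_2$-stability of the optimal filter under \eqref{eq:T}. Their proof uses a uniqueness theorem for the Zakai equation, gauge and ground-state transforms, and functional inequalities. It also gives decay in total variation and in $\chi^p$-divergences, which we do not address.

\section{A Variational Derivation of the Analysis Step}\label{sec:var}

The analysis step is known to solve a least-squares problem for each particle, as recalled in \cite[Section 1.3.1]{HPS}. Integrating that fact gives the result for measures.

\begin{theorem}\label{thm:var}
Let $\hat\pi\in\Pm_2$ with $C=\Cov(\hat\pi)\succ0$, let $\Gamma\succ0$, and let $v\in\R^k$. Put $T(\hat x)=\hat x-CH^\top V(C)^{-1}(H\hat x-v)$. Then $T_\#\hat\pi$ is the unique minimizer over $\Pm_2$ of
\[
\mathcal E(\nu)=\tfrac12W_2^2(\nu,\hat\pi;C)+\tfrac12\int|Hx-v|_\Gamma^2\,\nu(dx),
\]
and $T$ is the $C$-weighted optimal transport map from $\hat\pi$ to it. For $v=Y_n^\dag-\eta_n$ and $\hat\pi=\hat\pi_n^\mu$, the map $T$ is the analysis step in \eqref{eq:enkf-d}.
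\end{theorem}

\begin{proof}
The function $f(\hat x,x)=|x-\hat x|_C^2+|Hx-v|_\Gamma^2$ is strictly convex in $x$. Its gradient in $x$ vanishes at $T(\hat x)$, because $HT(\hat x)-v=\Gamma V(C)^{-1}(H\hat x-v)$. If $\gamma$ is an optimal coupling of $\hat\pi$ and $\nu$, then
\[
2\mathcal E(\nu)=\int f\,d\gamma\ \ge\ \int f(\hat x,T(\hat x))\,\hat\pi(d\hat x)\ \ge\ 2\mathcal E(T_\#\hat\pi).
\]
So $T_\#\hat\pi$ is a minimizer. For any minimizer $\nu$ the first inequality is an equality, which forces $\gamma$ to be carried by the graph of $T$.
\end{proof}

\section{Large-time behavior}\label{sec:large}

\subsection{Preliminaries}

\begin{assumption}\label{ass}
We have $\Sigma,\Gamma\succ0$, and the model is detectable. That is, some matrix $K$ satisfies $\rho(A-KH)<1$ in discrete time, or $\alpha(F-KH)<0$ in continuous time.
\end{assumption}

Besides the Cameron--Martin formula and martingale convergence, we quote two classical results. The first is the convergence of the Riccati equation, for which we need no rate; see \cite[Section 4.4]{AM}, \cite{HH} and \cite[Theorem 4.11]{KS}.

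\begin{proposition}\label{prop:ric}
Let Assumption~\ref{ass} hold. From every positive semidefinite initial matrix, the solution of $\hat C_{n+1}=\Ricc_d(\hat C_n)$, respectively $\dot C_t=\Ricc_c(C_t)$, exists for all time and is positive semidefinite. It converges to a stationary solution $\hat C_\infty\succ0$, respectively $C_\infty\succ0$, that does not depend on the initial matrix. Moreover
\[
\rho_\infty:=\rho(\Phi_d(\hat C_\infty))<1,\qquad\text{respectively}\qquad \alpha_\infty:=\alpha(\Phi_c(C_\infty))<0 .
\]
\end{proposition}

The second is the Kalman filter itself; see \cite[Chapters 3 and 5]{AM} and \cite[Chapters 7 and 10]{LS}.

\begin{proposition}\label{prop:kal}
Let $\nu=N(m_0,C_0)$ with $C_0\succeq0$, and let $\Gamma\succ0$. The following hold under $\PP^\nu$.
\begin{itemize}
\item[(i)] In continuous time, $\bar\pi_t^\nu=N(m_t,C_t)$, where $\dot C_t=\Ricc_c(C_t)$ and $dm_t=\Phi_c(C_t)m_t\,dt+K_c(C_t)\,dZ_t^\dag$. The process $\Gamma^{-1/2}(Z_t^\dag-\int_0^tHm_s\,ds)$ is a standard Brownian motion.
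\item[(ii)] In discrete time, let $\hat m_1=Am_0$, $\hat C_1=AC_0A^\top+\Sigma$, and
\[
\hat m_{n+1}=\Phi_d(\hat C_n)\hat m_n+K_d(\hat C_n)Y_n^\dag,\qquad \hat C_{n+1}=\Ricc_d(\hat C_n).
\]
Put $V_n=V(\hat C_n)$ and $E_n=I-\hat C_nH^\top V_n^{-1}H$. Then $\bar\pi_n^\nu=N(E_n\hat m_n+\hat C_nH^\top V_n^{-1}Y_n^\dag,\,E_n\hat C_n)$. The vectors $V_n^{-1/2}(Y_n^\dag-H\hat m_n)$ are independent and standard normal.
\end{itemize}
\end{proposition}

We now prove three elementary lemmas.

\begin{lemma}[Coupling]\label{lem:coup}
For $\sigma,\sigma',\gamma\in\Pm_2$, $\Psi\in\R^{d\times d}$ and $M,M'\succ0$,
\[
W_2(\Psi_\#\sigma*\gamma,\ \Psi_\#\sigma'*\gamma;M')\le\|M'^{-1/2}\Psi M^{1/2}\|\;W_2(\sigma,\sigma';M).
\]
\end{lemma}

\begin{proof}
Take an optimal coupling $(X,X')$ of $\sigma,\sigma'$ and an independent $\zeta\sim\gamma$. The vectors $\Psi X+\zeta$ and $\Psi X'+\zeta$ differ by $\Psi(X-X')$.
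\end{proof}

\begin{lemma}[Decay]\label{lem:decay}
If $\Phi_n\to\Phi_\infty$, then $\limsup_n\|\Phi_n\cdots\Phi_1\|^{1/n}\le\rho(\Phi_\infty)$. If $\Phi_t$ is continuous, $\Phi_t\to\Phi_\infty$ and $\dot\Psi_t=\Phi_t\Psi_t$, then $\limsup_t t^{-1}\log\|\Psi_t\|\le\alpha(\Phi_\infty)$.
\end{lemma}

\begin{proof}
Both claims are invariant under a fixed complex change of basis. Given $\varepsilon>0$, a rescaled Jordan basis puts $\Phi_\infty$ within $\varepsilon$ of the diagonal matrix of its eigenvalues. At large times $\Phi_n$, or $\Phi_t$, is within $2\varepsilon$ of that matrix. Then $\|\Phi_n\|\le\rho(\Phi_\infty)+2\varepsilon$, or $\frac{d}{dt}|\Psi_tv|^2\le2(\alpha(\Phi_\infty)+2\varepsilon)|\Psi_tv|^2$ for every $v$. Multiply or integrate, and let $\varepsilon\to0$.
\end{proof}

\begin{lemma}[Moment bound]\label{lem:tilt}
Let $\nu\in\Pm$ satisfy \eqref{eq:M} and let $c>0$. Consider vectors $b$ and symmetric matrices $S$ with
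\begin{equation}\label{eq:bS}
b\perp\Nn,\qquad |b|\le c,\qquad c^{-1}P\preceq S\preceq cP .
\end{equation}
The probability measures proportional to $e^{b\cdot x-\frac12x^\top Sx}\nu(dx)$ have second moments bounded uniformly in $b$ and $S$.
\end{lemma}

\begin{proof}
Put $u=|Px|$. The exponent is at least $-cu-cu^2/2$ and at most $cu-u^2/(2c)\le c^3-u^2/(4c)$. So the second moment is at most
\[
e^{c^3}\int|x|^2e^{-u^2/(4c)}\,d\nu\Big/\int e^{-cu-cu^2/2}\,d\nu<\infty .\qedhere
\]
\end{proof}

\subsection{Discrete-Time MFEnKF}
Fix the observations and let $\mu\in\Pm_2$. By \eqref{eq:enkf-d},
\[
\hat X_{n+1}=\Phi_d(\hat C_n)\hat X_n+K_d(\hat C_n)(Y_n^\dag-\eta_n)+\xi_{n+1}.
\]
Hence $\hat\pi_1^\mu=A_\#\mu*N(0,\Sigma)$ and
\begin{equation}\label{eq:rep-d}
\hat\pi_{n+1}^\mu=\Phi_d(\hat C_n)_\#\hat\pi_n^\mu*N\bigl(K_d(\hat C_n)Y_n^\dag,\ R_d(\hat C_n)\bigr).
\end{equation}
Taking covariances gives $\hat C_1=A\Cov(\mu)A^\top+\Sigma$ and $\hat C_{n+1}=\Ricc_d(\hat C_n)$. Thus $\hat C_n\succeq\Sigma$, and $\hat C_n$ depends only on $\Cov(\mu)$. Gaussian laws stay Gaussian, so the choice $\nu=\G\mu$ below gives contraction towards the Gaussian measures.

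\begin{theorem}\label{thm:con-d}
Let Assumption~\ref{ass} hold in discrete time. For $C\succ0$, put $C_+=\Ricc_d(C)$ and
\begin{equation}\label{eq:beta-d}
\beta_d(C)=\lambda_{\min}\bigl(C_+^{-1/2}R_d(C)\,C_+^{-1/2}\bigr).
\end{equation}
If $\mu,\nu\in\Pm_2$ have the same covariance, then for every observation sequence and every $n\ge1$,
\begin{equation}\label{eq:con-d}
W_2^2(\hat\pi_{n+1}^\mu,\hat\pi_{n+1}^\nu;\hat C_{n+1})\le\bigl(1-\beta_d(\hat C_n)\bigr)\,W_2^2(\hat\pi_n^\mu,\hat\pi_n^\nu;\hat C_n).
\end{equation}
Moreover $\beta_d(\hat C_n)\ge\beta_d^0:=\lambda_{\min}(\Sigma)/\sup_j\|\hat C_j\|>0$, so the left side of \eqref{eq:con-d} is at most $(1-\beta_d^0)^nW_2^2(\hat\pi_1^\mu,\hat\pi_1^\nu;\hat C_1)$. The rate is that of \cite{HPS}:
\begin{equation}\label{eq:beta-long}
\beta_d(C)=\lambda_{\min}\Bigl(C^{1/2}H^\top V(C)^{-1}HC^{1/2}+C^{-1/2}\bigl(C^{-1}+H^\top\Gamma^{-1}H+A^\top\Sigma^{-1}A\bigr)^{-1}C^{-1/2}\Bigr),
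\end{equation}
and $\beta_d(\hat C_\infty)=\lambda_{\min}(\hat C_\infty^{-1/2}R_d(\hat C_\infty)\hat C_\infty^{-1/2})$.
\end{theorem}

\begin{proof}
Let $U=C_+^{-1/2}\Phi_d(C)C^{1/2}$. The first form of \eqref{eq:ric-d} says that
\[
UU^\top=I-C_+^{-1/2}R_d(C)\,C_+^{-1/2},\qquad\text{so}\qquad\|U\|^2=1-\beta_d(C).
\]
Lemma~\ref{lem:coup}, applied to \eqref{eq:rep-d}, gives \eqref{eq:con-d}. The lower bound on $\beta_d$ holds because $R_d\succeq\Sigma$ and the sequence $\hat C_j$ converges. The value at $\hat C_\infty$ is \eqref{eq:beta-d} with $C_+=C$.

To identify \eqref{eq:beta-d} with \eqref{eq:beta-long}, compute $\|U\|^2$ from $U^\top U$ instead. By the Woodbury identity,
\[
\tilde C:=C-CH^\top V(C)^{-1}HC=(C^{-1}+H^\top\Gamma^{-1}H)^{-1}.
\]
We have $\Phi_d(C)C=A\tilde C$ and $C_+=A\tilde CA^\top+\Sigma$. The same identity, with $(\tilde C,A,\Sigma)$ in place of $(C,H,\Gamma)$, gives
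\[
C^{1/2}U^\top UC^{1/2}=\tilde CA^\top C_+^{-1}A\tilde C=\tilde C-(\tilde C^{-1}+A^\top\Sigma^{-1}A)^{-1}.
\]
Hence the matrix in \eqref{eq:beta-long} is $I-U^\top U$.
\end{proof}

\subsection{Continuous-Time MFEnKF}
Let $\mu\in\Pm_2$. Given the observations, the centered state $e_t$ in \eqref{eq:enkf-c} solves
\[
de_t=\Phi_c(C_t)e_t\,dt+\Sigma^{1/2}dB_t-K_c(C_t)\Gamma^{1/2}dW_t .
\]
It\^o's formula gives $\dot C_t=\Ricc_c(C_t)$ with $C_0=\Cov(\mu)$. So $C_t$ is deterministic and \eqref{eq:enkf-c} is a linear equation. For any solution $C_t$ of the Riccati equation, define
\begin{equation}\label{eq:Psi}
\dot\Psi_t=\Phi_c(C_t)\Psi_t,\quad\Psi_0=I,\qquad g_t=\Psi_t\int_0^t\Psi_s^{-1}K_c(C_s)\,dZ_s^\dag .
\end{equation}
The integrand is continuously differentiable, so integration by parts defines $g_t$ for every continuous path. Variation of constants gives
\begin{equation}\label{eq:rep-c}
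\pi_t^\mu=(\Psi_t)_\#\mu*N\bigl(g_t,\ C_t-\Psi_tC_0\Psi_t^\top\bigr).
\end{equation}
The matrix $\Psi_t$ and the Gaussian factor depend on $\mu$ only through $C_0$. Also $C_t\succeq\Psi_tC_0\Psi_t^\top$, so $C_0\succ0$ implies $C_t\succ0$.

The mean in Proposition~\ref{prop:kal}(i) is $m_t=g_t+\Psi_tm_0$. Comparing with \eqref{eq:rep-c} shows that $\pi_t^\mu=\bar\pi_t^\mu$ when $\mu$ is Gaussian.

\begin{theorem}\label{thm:con-c}
Let Assumption~\ref{ass} hold in continuous time. For $C\succ0$ put
\[
\beta_c(C)=\lambda_{\min}\bigl(C^{-1/2}R_c(C)\,C^{-1/2}\bigr)=\lambda_{\min}\bigl(C^{1/2}H^\top\Gamma^{-1}HC^{1/2}+C^{-1/2}\Sigma C^{-1/2}\bigr).
\]
Let $\mu,\nu\in\Pm_2$ have the same covariance $C_0\succ0$, for instance $\nu=\G\mu$. For every observation path and every $t\ge0$,
\[
W_2(\pi_t^\mu,\pi_t^\nu;C_t)\le\exp\Bigl(-\frac12\int_0^t\beta_c(C_s)\,ds\Bigr)W_2(\mu,\nu;C_0).
\]
Moreover $\beta_c(C_t)\ge\lambda_{\min}(\Sigma)/\sup_s\|C_s\|>0$ for all $t$.
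\end{theorem}

\begin{proof}
Let $v_t=\Psi_tv$ and $w_t=C_t^{-1}v_t$. By the first form of \eqref{eq:ric-c},
\[
\frac{d}{dt}|v_t|_{C_t}^2=w_t^\top\bigl(\Phi_c(C_t)C_t+C_t\Phi_c(C_t)^\top-\dot C_t\bigr)w_t=-w_t^\top R_c(C_t)w_t\le-\beta_c(C_t)|v_t|^2_{C_t}.
\]
Hence $\|C_t^{-1/2}\Psi_tC_0^{1/2}\|^2\le\exp(-\int_0^t\beta_c(C_s)\,ds)$. Apply Lemma~\ref{lem:coup} to \eqref{eq:rep-c}. The last claim holds because $R_c\succeq\Sigma$ and $C_t$ converges.
\end{proof}

We turn to accuracy. The reference for all comparisons is the Kalman filter started from $\delta_0$.

\begin{proposition}\label{prop:opt}
Let Assumption~\ref{ass} hold in continuous time, and let $\nu\in\Pm$ satisfy \eqref{eq:M}. Then, almost surely,
\[
\limsup_{t\to\infty}\frac1t\log W_2(\bar\pi_t^\nu,\bar\pi_t^{\delta_0})\le\alpha_\infty .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: condition on the initial state.} Let $C_t$ solve the Riccati equation from $C_0=0$, and let $\Psi_t,g_t$ be as in \eqref{eq:Psi}. Put
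\[
h_t=\Gamma^{-1/2}H\Psi_t,\qquad J_t=\Gamma^{-1/2}\Bigl(Z_t^\dag-\int_0^tHg_s\,ds\Bigr).
\]
By Proposition~\ref{prop:kal}(i), under $\PP^x$ the filter is $N(g_t+\Psi_tx,C_t)$, and $J_t-\int_0^th_sx\,ds$ is a standard Brownian motion. The paths $J$ and $Z^\dag$ on $[0,t]$ determine each other without reference to $x$, because $dg_t=Fg_t\,dt+K_c(C_t)\Gamma^{1/2}dJ_t$. By the Cameron--Martin formula, the $\PP^x$-law of the observations on $[0,t]$ has density
\begin{equation}\label{eq:L}
L_t(x)=e^{b_t\cdot x-\frac12x^\top S_tx},\qquad b_t=\int_0^th_s^\top dJ_s,\qquad S_t=\int_0^th_s^\top h_s\,ds,
\end{equation}
with respect to their $\PP^0$-law.

Since $\PP^\nu=\int\PP^x\,\nu(dx)$, Bayes' rule shows that the posterior law of $X_0^\dag$ under $\PP^\nu$ is $\nu_t(dx)\propto L_t(x)\,\nu(dx)$. Averaging the filters $N(g_t+\Psi_tx,C_t)$ over $\nu_t$ gives
\begin{equation}\label{eq:mix}
\bar\pi_t^\nu=(\Psi_t)_\#\nu_t*N(g_t,C_t).
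\end{equation}

\emph{Step 2: verify \eqref{eq:bS}.} We have $\dot\Psi_s=F\Psi_s-K_c(C_s)H\Psi_s$. If either $H\Psi_sv$ or $He^{sF}v$ vanishes on $[0,t]$, uniqueness for linear differential equations gives $\Psi_sv=e^{sF}v$ there, and so both vanish. Since $He^{sF}v$ is analytic in $s$, it follows that $\ker S_t=\Nn$ for every $t>0$. It also follows that each $h_s$ vanishes on $\Nn$, so $b_t\perp\Nn$. Thus \eqref{eq:bS} holds locally uniformly in $t>0$. By dominated convergence, \eqref{eq:mix} is then the weakly continuous version of the filter.

By Proposition~\ref{prop:ric} and Lemma~\ref{lem:decay}, $\limsup_t t^{-1}\log\|\Psi_t\|\le\alpha_\infty<0$. Hence $\int_0^\infty\|h_s\|^2ds<\infty$, and the increasing family $S_t$ is bounded. Under $\PP^x$, the process $b_t-S_tx$ is therefore a continuous martingale bounded in $L^2$. So $\sup_t|b_t|<\infty$ with $\PP^x$-probability one for every $x$, and hence almost surely. On this event, \eqref{eq:bS} holds for all $t\ge1$ with a single random constant $c$.

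\emph{Step 3: couple.} For $\nu=\delta_0$ we have $\nu_t=\delta_0$. Lemma~\ref{lem:coup}, applied to \eqref{eq:mix}, gives
\[
W_2(\bar\pi_t^\nu,\bar\pi_t^{\delta_0})\le\|\Psi_t\|\Bigl(\int|x|^2\,\nu_t(dx)\Bigr)^{1/2}.
\]
By Step 2 and Lemma~\ref{lem:tilt}, the integral is almost surely bounded for $t\ge1$.
\end{proof}

\begin{theorem}\label{thm:acc-c}
Let Assumption~\ref{ass} hold in continuous time. Let $\mu,\mu'\in\Pm_2$, and let $\nu\in\Pm$ satisfy \eqref{eq:M}; it suffices that $\nu\in\Pm_2$ or that $\nu$ satisfy \eqref{eq:T}. Then, almost surely,
\[
\limsup_{t\to\infty}\frac1t\log W_2(\pi_t^\mu,\bar\pi_t^\nu)\le\alpha_\infty<0,\qquad
\limsup_{t\to\infty}\frac1t\log W_2(\pi_t^\mu,\pi_t^{\mu'})\le\alpha_\infty<0 .
\]
\end{theorem}

\begin{proof}
Since $\pi_t^{\G\mu}=\bar\pi_t^{\G\mu}$,
\begin{equation}\label{eq:tri}
W_2(\pi_t^\mu,\bar\pi_t^\nu)\le W_2(\pi_t^\mu,\pi_t^{\G\mu})+W_2(\bar\pi_t^{\G\mu},\bar\pi_t^{\delta_0})+W_2(\bar\pi_t^{\delta_0},\bar\pi_t^\nu).
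\end{equation}
By \eqref{eq:rep-c} and Lemma~\ref{lem:coup}, the first term is at most $\|\Psi_t\|\,W_2(\mu,\G\mu)$, where $\Psi_t$ now corresponds to $C_0=\Cov(\mu)$. By Lemma~\ref{lem:decay}, its exponential rate is at most $\alpha_\infty$. Proposition~\ref{prop:opt} gives the same rate for the other two terms, as both $\G\mu$ and $\nu$ satisfy \eqref{eq:M}.

For the second claim, apply the first to the pairs $(\mu,\delta_0)$ and $(\mu',\delta_0)$ and use the triangle inequality. The sufficiency of \eqref{eq:T} is Lemma~\ref{lem:tail}.
\end{proof}

\begin{remark}
In continuous time, \eqref{eq:M} is exactly the condition under which $W_2(\pi_t^\mu,\bar\pi_t^\nu)$ is finite for all $t>0$. Indeed, $\Psi_t$ is invertible, so \eqref{eq:mix} shows that $\bar\pi_t^\nu\in\Pm_2$ if and only if $\nu_t\in\Pm_2$. Lemma~\ref{lem:tilt} gives sufficiency. For necessity, fix $\delta>0$ and take $t$ so small that $\|S_t\|\le\delta$. Then $L_t(x)\ge e^{-|b_t|^2/(2\delta)}e^{-\delta|Px|^2}$, so $\nu_t\in\Pm_2$ makes the integral in \eqref{eq:M} finite.
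\end{remark}

\subsection{Accuracy in Discrete Time}
The same steps apply with sums in place of integrals.

\begin{theorem}\label{thm:acc-d}
Let Assumption~\ref{ass} hold in discrete time. Let $\mu\in\Pm_2$, and let $\nu\in\Pm$ satisfy \eqref{eq:M}. Then, almost surely,
\[
\limsup_{n\to\infty}W_2(\pi_n^\mu,\bar\pi_n^\nu)^{1/n}\le\rho_\infty<1 .
\]
\end{theorem}

\begin{proof}
Given $C_0\succeq0$, take $\hat C_n,V_n,E_n$ from Proposition~\ref{prop:kal}(ii), and put $\Psi_1=A$ and $\Psi_{n+1}=\Phi_d(\hat C_n)\Psi_n$. The matrices $E_n$ and $V_n^{-1}$ are bounded, and $\limsup_n\|\Psi_n\|^{1/n}\le\rho_\infty$ by Lemma~\ref{lem:decay}. We bound the three terms of \eqref{eq:tri}, with $n$ in place of $t$.

First let $C_0=\Cov(\mu)$. By \eqref{eq:rep-d} and the analysis step, $\pi_n^\mu=(E_n\Psi_n)_\#\mu*\gamma_n$, where the Gaussian $\gamma_n$ depends on $\mu$ only through $C_0$. So the first term is at most $\|E_n\Psi_n\|\,W_2(\mu,\G\mu)$. The mean and covariance of the Gaussian $\pi_n^{\G\mu}$ are those in Proposition~\ref{prop:kal}(ii), so $\pi_n^{\G\mu}=\bar\pi_n^{\G\mu}$.

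Now let $C_0=0$, and let $g_n$ be the value of $\hat m_n$ for $m_0=0$. Under $\PP^x$ we have $\hat m_n=g_n+\Psi_nx$. Put
\[
h_n=V_n^{-1/2}H\Psi_n,\qquad J_n=V_n^{-1/2}(Y_n^\dag-Hg_n).
\]
The vectors $J_n-h_nx$ are independent and standard normal under $\PP^x$. The map from $(Y_j^\dag)_{j\le n}$ to $(J_j)_{j\le n}$ is a linear bijection that does not involve $x$. So the likelihood has the form \eqref{eq:L}, with $b_n=\sum_{j\le n}h_j^\top J_j$ and $S_n=\sum_{j\le n}h_j^\top h_j$. Bayes' rule gives
\[
\bar\pi_n^\nu=(E_n\Psi_n)_\#\nu_n*\bar\pi_n^{\delta_0},\qquad\nu_n\propto L_n\,\nu .
\]

By induction, $H\Psi_jv=0$ for $1\le j\le n$ if and only if $HA^jv=0$ for $1\le j\le n$. Hence $b_n\perp\Nn$, and the Cayley--Hamilton theorem gives $\ker S_n=\Nn$ for $n\ge d$. Since $\sum_j\|h_j\|^2<\infty$, the matrices $S_n$ are bounded, and $b_n-S_nx$ is an $L^2$-bounded martingale under each $\PP^x$. Almost surely, then, \eqref{eq:bS} holds for all $n\ge d$ with a single $c$.

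Lemmas~\ref{lem:coup} and~\ref{lem:tilt} give $W_2(\bar\pi_n^\nu,\bar\pi_n^{\delta_0})=O(\|\Psi_n\|)$ almost surely. The same holds with $\G\mu$ in place of $\nu$, which bounds the two remaining terms.
\end{proof}

\section{Conclusions}
In a detectable linear model with nondegenerate Gaussian noise, the MFEnKF and the optimal filter forget their initial laws for the same reason: those laws enter through a decaying transition matrix. The optimal filter also reweights its initial law by the likelihood, but under \eqref{eq:M} this reweighting keeps the second moment bounded in large time. The argument uses linearity at every step, and it makes no claim about nonlinear models or finite ensembles.

\appendix
\section{The tail condition}\label{app}

This appendix is needed only to confirm that Theorem~\ref{thm:acc-c} covers every initial law allowed in \cite[Corollary 3.21]{HPS}.

\begin{lemma}\label{lem:tail}
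Under Assumption~\ref{ass} in continuous time, \eqref{eq:T} implies \eqref{eq:M}.
\end{lemma}

\begin{proof}
Write $C=C_\infty$ and $\Phi=\Phi_c(C)$. The equation $\Ricc_c(C)=0$ reads $DC=-C\Phi^\top$. Hence $e^{-sD^\top}=C^{-1}e^{s\Phi}C$ decays exponentially, and $Q_\infty\succ0$ is well defined. For $v\in\Nn$ we have $e^{sF}v=e^{s\Phi}v\to0$. Using $\Sigma C^{-1}=D-F$,
\[
Q_\infty C^{-1}v=\int_0^\infty e^{-sD}(D-F)e^{sF}v\,ds=\Bigl[-e^{-sD}e^{sF}v\Bigr]_0^\infty=v .
\]
So $Q_\infty^{-1}=C^{-1}$ on $\Nn$. The exponent $q(x)=\frac12x^\top(C^{-1}-(\theta Q_\infty)^{-1})x$ in \eqref{eq:T} therefore equals $\frac12(1-\theta^{-1})|x|_C^2$ on $\Nn$, where it is positive definite.

Split $x=(I-P)x+Px$ and apply Young's inequality to the cross term of $q$. This gives constants $c_1,c_2>0$ with $|x|^2\le c_1q(x)+c_2|Px|^2$ for all $x$. Since $q\le e^q$,
\[
|x|^2e^{-\delta|Px|^2}\le c_1e^{q(x)}+c_2/\delta .
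\]
The right side is $\nu$-integrable by \eqref{eq:T}.
\end{proof}

\end{document}
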